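# Oscillating sections and the limits of mode selection in a model of the lamprey locomotor circuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the linearised lamprey circuit of Zhaoping, Lewis and Scarpetta can select a single swimming mode on a ring of $N$ segments while, at the same gains, an isolated section of $n$ segments oscillates. For their reduced model we find an exact identity, valid at all connection strengths. It shows that if the section carries a growing uniform wave with a lag of at most $\pi/2n$ per segment, then every ring mode with $|m|\le N/[4\max(n,r_0)]$ is unstable. Here $r_0$ is the range of the E–E and C–C connections, and an explicit condition on the waveform can replace uniformity. For the unreduced circuit with weak coupling of strength $\epsilon$ and range $r$, a section oscillation of any waveform that grows faster than a constant times $\epsilon^2$ forces $\lfloor N/(n+r)\rfloor$ unstable waves. Explicit circuits show that both bounds, and the order $\epsilon^2$, are best possible.

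---

A lamprey swims by passing a wave of left-right alternating activity along about 100 spinal segments, with a phase lag near 1% of a cycle per segment [1,2]. The wave comes from a central pattern generator (CPG) built of excitatory (E), lateral inhibitory (L) and crossed inhibitory (C) neurons. Very little of the cord is needed for the rhythm. A piece of two or three segments still shows swimming-like activity [2].

Much of the theory of this CPG concerns chains of phase oscillators [3–5] or the bifurcations of one segment [6]. Zhaoping, Lewis and Scarpetta [7] instead analysed a circuit whose segments are individually damped and oscillate only when coupled. They closed the cord into a ring and obtained forward swimming by tuning the connections so that only the mode $m=1$, with one wavelength per body, is unstable. They treated competition between several unstable modes approximately, and short sections by a separate argument. Rings and open chains have been compared for locking thresholds of phase oscillators [8] and for spectra of long non-reciprocal chains [9,10]. We know of no result that says how many modes must be unstable in this ring once a short section oscillates.

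It would strengthen [7] if one set of parameters gave both the oscillating sections and the single mode. We prove two lower bounds that limit this. Both concern the linearised dynamics, with the same gains in the section and in the ring. The first holds in the reduced model of [7] at any connection strengths, when the section's waveform resembles swimming. The second holds in the full circuit for any waveform, when the coupling is weak and the section's growth rate exceeds a term quadratic in the coupling. We construct circuits attaining each bound. We then show that an effect of the cut ends, of exactly that quadratic order, does permit both behaviours with short connections.

Near a left-right symmetric fixed point, the synchronous ($+$) and antiphase ($-$) modes of the circuit obey [7]

$$
\begin{aligned}
\dot{\mathbf E}_\pm&=-\mathbf E_\pm\mp\mathsf K\mathbf C_\pm+\mathsf J\mathbf E_\pm,\\
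\dot{\mathbf L}_\pm&=-\mathbf L_\pm\mp\mathsf A\mathbf C_\pm+\mathsf W\mathbf E_\pm,\\
\dot{\mathbf C}_\pm&=-\mathbf C_\pm\mp\mathsf B\mathbf C_\pm+\mathsf Q\mathbf E_\pm-\mathsf H\mathbf L_\pm .
\end{aligned}\tag{1}
$$

The seven effective connection matrices include the gains. They are non-negative and translation invariant, $\mathsf J_{jl}=J(j-l)$ etc., with $J(x)=0$ for $|x|\ge N/2$. In the *ring*, $j-l$ is taken modulo $N$. In an *$n$-section*, the same kernels form $n\times n$ Toeplitz matrices, so the static inputs are assumed to keep the gains unchanged after cutting. We work with the antiphase mode unless stated otherwise, and drop its subscript.

On the ring, mode $m$ varies as $e^{\mathrm ikj}$ with $k=2\pi m/N$, and $\mathsf J$ acts on it as $J_k=\sum_xJ(x)e^{-\mathrm ikx}$. An eigenvalue $\lambda=\sigma-\mathrm i\omega$ with $\omega>0$ is a wave with growth rate $\sigma$, directed from head to tail (forward swimming) if $m>0$. We say the ring is in the *single-mode regime* if the forward $m=1$ wave grows and every eigenvalue other than this one and its conjugate has negative real part.

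The *reduced model* of [7] has $\mathsf J=\mathsf W$ and $\mathsf K=\mathsf A$, so that $\mathbf E-\mathbf L$ decays. With $s=\lambda+1$ and $\mathsf G=\mathsf H-\mathsf Q$, its eigenmodes satisfy

$$
s\mathbf E=\mathsf J\mathbf E+\mathsf K\mathbf C,\qquad s\mathbf C=\mathsf B\mathbf C-\mathsf G\mathbf E. \tag{2}
$$

In a section these matrices need not commute, and the Fourier solution is lost. We use instead the matrix $\mathsf F$ that reverses the order of the segments. For any real Toeplitz $\mathsf X$, the product $\mathsf{FX}$ is real and symmetric, with entries $X(n+1-j-l)$. This property is classical [11], and pairing a state with its mirror image is also familiar from $\mathcal{PT}$-symmetric physics.

Multiply the first equation of (2) by $\mathbf C^\dagger\mathsf F$ and conjugate it. Multiply the second by $\mathbf E^\dagger\mathsf F$ and add. With $\mathsf D=\mathsf J+\mathsf B$ this gives

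$$
2(1+\sigma)\,\mathbf E^\dagger\mathsf F\mathbf C=\mathbf E^\dagger\mathsf{FD}\mathbf C+\mathbf C^\dagger\mathsf{FK}\mathbf C-\mathbf E^\dagger\mathsf{FG}\mathbf E .
$$

The last two terms are real. Define

$$
\alpha_x=\sum_{j+l=n+1-x}\mathrm{Im}(\bar E_jC_l),\qquad \gamma_x=\alpha_x/\alpha_0 ,
$$

assuming $\alpha_0\ne0$. The sum has $n-|x|$ terms, and is empty for $|x|\ge n$. Taking imaginary parts, we obtain the exact identity

$$
\sigma=-1+\tfrac12\sum_xD(x)\,\gamma_x . \tag{3}
$$

The connections $\mathsf K$, $\mathsf H$ and $\mathsf Q$ have dropped out, whatever their strengths and lengths. The $\gamma_x$ depend only on the waveform, since $\mathrm{Im}(\bar E_jC_l)$ is proportional to the signed area of the loop traced by the oscillating potentials $E_j$ and $C_l$.

Call a section mode *swimming-like* if $\alpha_0\neq0$ and

$$
\gamma_x\le\cos(\pi x/2n)\qquad\text{for } 0<|x|<n. \tag{4}
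$$

The main example is a *uniform wave*, $(E_j,C_j)=(E,C)e^{\mathrm i\theta j}$ with $C/E$ not real, as when C leads E in phase. Summing a geometric series gives, for $|\theta|<\pi/n$,

$$
\gamma_x=\frac{\sin[(n-|x|)\theta]}{\sin n\theta}\qquad(|x|<n), \tag{5}
$$

understood as a limit at $\theta=0$. For $x\neq0$ this increases with $|\theta|$, because $y\cot y$ decreases on $(0,\pi)$. At $|\theta|=\pi/2n$ it equals $\cos(\pi x/2n)$. Hence every uniform wave with $|\theta|\le\pi/2n$ is swimming-like. This allows lags of $45^\circ$ for $n=2$ and $30^\circ$ for $n=3$, against $3.6^\circ$ in swimming. At $\theta=\pi/(2n-1)$ we have $\sin n\theta=\sin(n-1)\theta$ and $(n-1)\theta<\pi/2$, so all $\gamma_x\le1$ up to this slightly larger lag.

Exact uniformity is not needed. Suppose the numbers $\mathrm{Im}(\bar E_jC_l+\bar E_lC_j)$ share one strict sign and differ by at most a factor $\mu$. Then $\gamma_x\le\mu(1-|x|/n)$. Since $\cos(\pi y/2)/(1-y)$ increases on $(0,1)$, condition (4) holds if $\mu\le\frac n{n-1}\cos\frac\pi{2n}$. This factor is about 1.4 for $n=2$ and 1.3 for $n=3$.

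On the ring, the two eigenvalues of (2) at wave number $k$ sum to $D_k-2$. The larger of their real parts therefore obeys

$$
\sigma(k)\ge-1+\tfrac12\sum_xD(x)\cos kx. \tag{6}
$$

Let $D(x)=0$ for $|x|>r_0$, put $\rho=\max(n,r_0)$, and take $|k|\le\pi/2\rho$. For $|x|<n$, condition (4) gives $\cos kx\ge\gamma_x$. For $n\le|x|\le r_0$ we have $\cos kx\ge0=\gamma_x$. At $k=0$ it is enough that all $\gamma_x\le1$. Since $D(x)\ge0$, comparing (3) with (6) proves the first bound.

**Result 1.** *In the reduced model, suppose an $n$-section has a swimming-like mode with growth rate $\sigma$. Then the ring has an eigenvalue with real part at least $\sigma$ in every mode with*

$$
|m|\le\frac{N}{4\max(n,r_0)} . \tag{7}
$$

*For $m=0$ the conclusion also holds for any uniform wave with $|\theta|\le\pi/(2n-1)$. In either case, $\sigma>0$ excludes the single-mode regime.*

For $N=100$, $n=3$ and $r_0\le5$, all of $m=0,1,\dots,5$ are unstable. Long L projections make no difference.

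Nor can the instability be made marginal by placing the section just at threshold. A damped single segment has $d\equiv1-D(0)/2>0$. For $\sigma\geq0$, eqs. (3) and (6) give

$$
\sigma(0)+d\ge\frac{\sigma+d}{\max_{x\ne0}\gamma_x}.
$$

For a uniform wave on two segments the right side is $2(\sigma+d)\cos\theta$. At small lags, the $m=0$ mode thus grows at least about as fast as a single segment decays.

Both constants in Result 1 are exact.

**Result 2.** *Let $2\le n<N/2$ and $1\le r_0<N/2$. Each of the following occurs in a reduced circuit whose single segments and synchronous mode are damped.*

*(a) For any given ring wave number with $\pi/2\rho<k<\pi/\rho$, this mode is damped although the $n$-section has a growing swimming-like wave.*

*(b) For any given lag with $\pi/(2n-1)<\theta<\pi/n$, the mode $m=0$ is damped although the $n$-section has a growing uniform wave with this lag.*

*(c) For $n=2$, the ring in (b) can be put in the single-mode regime.*

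We first show that (3) is the only obstacle to prescribing the wave. Let $u_j=e^{\mathrm i\theta j}$ with $0<\theta<\pi/n$. If $\mathbf u$ is an eigenvector of a Toeplitz matrix $\mathsf X$, then $(\mathsf X\mathbf u)_j/u_j$ is the same in successive rows, which gives

$$
X(x)=X(x-n)\,e^{\mathrm in\theta}\qquad(0<x<n). \tag{8}
$$

For real $\mathsf X$ this forces all off-diagonal entries to vanish. So the map $\mathsf G\mapsto\mathsf G\mathbf u$ is injective on the $(2n-1)$-dimensional space of real Toeplitz matrices. Its image lies in the real hyperplane $\{\mathbf w:\mathrm{Im}(\mathbf u^\dagger\mathsf F\mathbf w)=0\}$, which has the same dimension. The two therefore coincide.

Take $\mathsf J=0$, $\mathsf K=1$, $B(0)=2-2h\delta$ and $B(\pm1)=h$, where $0<\delta<\gamma_1$ and $h>0$ is small. Put $\sigma=h(\gamma_1-\delta)>0$ and $s=1+\sigma-\mathrm i$. Then (3) holds, which says that $(s\mathsf B-s^2)\mathbf u$ lies in the hyperplane. Hence a unique real Toeplitz $\mathsf G$ makes $(\mathbf E,\mathbf C)=(\mathbf u/s,\mathbf u)$ a solution of (2), and $\mathsf G=2+O(h)$. Its positive and negative parts serve as $\mathsf H$ and $\mathsf Q$. A single segment decays at rate $h\delta$. The synchronous eigenvalues are near $-1$ and $-2\pm\sqrt3$, so they are damped too. Wherever $G_k$ is real, both ring eigenvalues of (2) have real part $B_k/2-1$.

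For (a), take $\theta=\pi/2n$. If $r_0\le n$, then $\cos k<\gamma_1$, and we choose $\delta>\cos k$. If $r_0>n$, then $\cos kr_0<0$, and we set $B(\pm r_0)$ to a large multiple of $h$. In both cases $B_k<2$. Since $\sin kn\ne0$, an $O(h)$ value of $G(n)$ makes $G_k$ real. None of these added connections fits inside the section.

For (b), $\gamma_1>1$, and we choose $\delta>1$.

For (c), apply (8) to $s\mathsf B-\mathsf G$ to get $G(1)-G(-1)=-2h\tan\theta$. With $k_1=2\pi/N$, extend the odd part of $G$ to all $|x|<N/2$ as $-h\tan\theta\,\sin(k_1x)/\sin k_1$. Then $G_k$ is real for $m\ne\pm1$, and these modes are damped. At $m=1$, the root of $s^2-B_ks+G_k$ near $1-\mathrm i$ has growth rate

$$
h\left[\cos k_1-\delta+\frac{N\tan\theta}{4\sin k_1}\right]+O(h^2).
$$

This is positive, because $N\ge5$ and $\tan\theta=2\gamma_1\sin\theta>\delta$. The other root is damped, because the two eigenvalues have a negative sum. This proves Result 2. For a uniform wave on two segments, the threshold for compatibility with the single-mode regime is thus a lag of exactly $60^\circ$.

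We now free all seven matrices and allow any waveform. Write the antiphase equations as $\dot y_j=\sum_xM(x)y_{j-x}$, where $y_j=(E_j,L_j,C_j)$ and $M(x)=0$ for $|x|>r$. Let the single-segment matrix $M(0)$ have a non-real eigenvalue $\lambda_0$ with $\mathrm{Im}\,\lambda_0=-\omega_0<0$. Its other eigenvalues are $\bar\lambda_0$ and a real number. In a basis of its eigenvectors, measure the coupling by $\epsilon=\sum_{x\ne0}\|M(x)\|$, using the Euclidean operator norm.

**Result 3.** *Let $\epsilon\le\omega_0/4$, and let an $n$-section have an eigenvalue $\sigma-\mathrm i\omega$ with $\omega>\omega_0/2$. Then at least*

$$
p=\left\lfloor\frac N{n+r}\right\rfloor \tag{9}
$$

*different modes $m$ of the ring carry a wave with growth rate at least $\sigma-4\epsilon^2/\omega_0$.*

To see this, note that the section's matrix is a diagonal matrix plus a perturbation of norm at most $\epsilon$. By the Bauer–Fike theorem [11], its eigenvalues lie in three disjoint discs of radius $\epsilon$. The given eigenvalue $\lambda$ lies in the disc around $\lambda_0$. Split its eigenvector into the components $\mathbf u$ belonging to $\lambda_0$ and the remainder $\mathbf w$. The equations for $\mathbf w$ give

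$$
(\omega_0-\epsilon)\|\mathbf w\|\le\epsilon(\|\mathbf u\|+\|\mathbf w\|),
$$

so $\|\mathbf w\|\le2\epsilon\|\mathbf u\|/\omega_0$. Let $\mathsf T$ be the Toeplitz matrix whose kernel $T(x)$ is the diagonal entry of $M(x)$ belonging to $\lambda_0$. With $\|\mathbf u\|=1$, the equations for $\mathbf u$ give

$$
\|(\lambda-\mathsf T)\mathbf u\|\le\eta\equiv2\epsilon^2/\omega_0 . \tag{10}
$$

Hence $\mathrm{Re}(\mathbf u^\dagger\mathsf T\mathbf u)\ge\sigma-\eta$. The same argument applies to each $3\times3$ ring matrix $M_k$. By continuity it has one eigenvalue in the disc around $\lambda_0$, and this eigenvalue is within $\eta$ of $T_k$.

Now place $p$ copies of $\mathbf u$ around the ring, with at least $r$ empty segments between neighbours. They are orthonormal and no connection joins two of them. The Hermitian part of the ring version of $\mathsf T$ is therefore at least $\sigma-\eta$ on their $p$-dimensional span. Its eigenvalues are the numbers $\mathrm{Re}\,T_k$, so by the min–max principle [11] at least $p$ of these reach $\sigma-\eta$. The corresponding waves grow at rate at least $\sigma-2\eta$, which proves Result 3.

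For $N=100$, $n=3$ and $r\le5$, a section with $\sigma>4\epsilon^2/\omega_0$ thus forces twelve growing waves. The count (9) is exact, despite the sign constraints on the synapses.

**Result 4.** *Let $n\ge2$, $1\le r<N/2$ and $n+r\le N$. There are circuits of range $r$, with arbitrarily weak coupling and a damped synchronous mode, having the following properties. All sections shorter than $n$ are damped. All sections of lengths $n,\dots,N$ have oscillations growing at a rate of order $\epsilon$. The growing waves of the ring are exactly $m=1,\dots,p$, and its other modes are damped.*

We first find a suitable Hermitian $\mathsf T$, by splitting an extremal polynomial of Babenko [12] into a connection kernel and a waveform. He used this polynomial to find the smallest set on which a trigonometric polynomial of zero mean can be positive. That problem is the continuous analogue of (9) for $n=1$.

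Put $\ell=n+r$, and call the $\ell$ odd multiples of $\pi/\ell$ on the circle *nodes*. A trigonometric polynomial of degree less than $\ell$ has the same average over the nodes as over the circle. Divide the nodes other than $\pm\pi/\ell$ into sets $U$ and $V$ of sizes $n-1$ and $r-1$. With $k_0=\pi(p+1)/N$, define

$$
f(\phi)=(\cos\phi-\cos a)\prod_{\psi\in V}|e^{\mathrm i\phi}-e^{\mathrm i\psi}|^2,\qquad T_k=f(k-k_0)-\nu . \tag{11}
$$

This is a Hermitian kernel of range $r$. For a section of at most $n$ segments, put $\hat u(k)=\sum_ju_je^{-\mathrm ikj}$. The form $\mathbf u^\dagger\mathsf T\mathbf u$ is the mean of $T_k|\hat u(k)|^2$, which has degree less than $\ell$. So at $\nu=0$,

$$
\mathbf u^\dagger\mathsf T\mathbf u=\frac1\ell\sum_{\text{nodes }\phi}f(\phi)\,|\hat u(k_0+\phi)|^2 . \tag{12}
$$

At $a=\pi/\ell$, the function $f$ is negative on $U$ and zero at the other nodes. With fewer than $n$ segments, a nonzero $\hat u$ has at most $n-2$ zeros, so (12) is negative definite. It remains so for $a$ slightly above $\pi/\ell$. With $n$ segments we can make $\hat u$ vanish exactly on $k_0+U$. For such $a$ only the nodes $\pm\pi/\ell$ then contribute, and (12) is positive. Padding $\mathbf u$ with zeros gives a positive eigenvalue in every longer section.

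Since $p+1>N/\ell$, we may also take $a<k_0$. The arc $|k-k_0|<a$, outside which $f(k-k_0)\le0$, then contains no ring modes other than $m=1,\dots,p$. These have $|k-k_0|\le\pi(p-1)/N<\pi/\ell$, so $f(k-k_0)>0$ at each of them. A small $\nu>0$ preserves all the strict inequalities and makes the remaining $T_k$ negative.

To realise $\mathsf T$, start from uncoupled segments with $J=W=0$, $K=A=Q=1$, $B=2$ and $H=3$. Their antiphase eigenvalues are $-1$ and $\pm\mathrm i$, and their synchronous ones are $-1$ and $-2\pm\sqrt3$. For $\lambda=-\mathrm i$, the right eigenvector is $(1,1,1-\mathrm i)$ and the dual left eigenvector is $(1,-3,1-\mathrm i)/(-2-2\mathrm i)$. Unit increases of $J(x)$, $B(x)$ and $H(x)$ therefore add

$$
(-1+\mathrm i)/4,\qquad(1+\mathrm i)/2,\qquad-\mathrm i/2
$$

respectively to the effective coupling at offset $x$. Every complex number is a non-negative combination of these three. So non-negative increments of order $h$ produce the kernel $hT(x)$, including $x=0$.

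By first-order perturbation theory, the eigenvalues near $-\mathrm i$ are $-\mathrm i+h\tau+o(h)$, where $\tau$ runs over the eigenvalues of $\mathsf T$ in the section or ring considered. All other eigenvalues, apart from the conjugates of these, stay damped. This proves Result 4.

At first order in the coupling, an oscillating $n$-section and the single-mode regime can therefore coexist precisely when $n+r>N/2$. For three segments out of 100, connections 48 segments long are necessary and sufficient.

Finally we turn to the ends of a section. A two-step path that leaves a segment and returns to it is broken by a cut. This changes the end segments at second order in the coupling, and shows that the term $\epsilon^2$ in Result 3 is needed.

**Result 5.** *For every $N\ge5$ there are unreduced circuits of range 2, with arbitrarily weak coupling, whose single segments and synchronous mode are damped and whose ring is in the single-mode regime, while every section of two or more segments has exactly one growing pair of eigenvalues. Its growth rate is at least $c\epsilon^2$, with $c>0$ independent of the lengths.*

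Let $\mathsf S$ be the descending shift, $(\mathsf S\mathbf u)_j=u_{j-1}$, and take

$$
\begin{gathered}
\mathsf J=\tfrac12,\qquad\mathsf B=1,\qquad\mathsf H=\mathsf K=1+h\mathsf S,\qquad\mathsf A=h\mathsf S^T+a(\mathsf S),\\
\mathsf Q=\tfrac14+h\mathsf S^T+q(\mathsf S),\qquad\mathsf W=\tfrac58+\tfrac h2\mathsf S^T+w(\mathsf S).
\end{gathered}
$$

Here $a,q,w$ are quadratic polynomials with small non-negative coefficients $a_x,q_x,w_x$. Eliminating $\mathbf E$ and $\mathbf L$ from (1) shows that the characteristic polynomial is the determinant of

$$
\mathsf X=s(s-\tfrac12)(s-1)-s\mathsf{QK}+\mathsf H\left[(s-\tfrac12)\mathsf A+\mathsf{WK}\right].
$$

The ascending connections contribute $h^2[s\mathsf{SS}^T-(s-\frac12)\mathsf S^T\mathsf S]+\frac12h^3\mathsf S$. Writing $\Pi_1$ and $\Pi_n$ for the projections on the first and last segments, we find

$$
\mathsf X=P(s)+Y(s,\mathsf S)-h^2s\,\Pi_1+h^2(s-\tfrac12)\,\Pi_n, \tag{13}
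$$

where $P(s)=(s+\frac12)(s^2-2s+\frac54)$ and

$$
\begin{aligned}
Y(s,z)={}&(1+hz)\left[\tfrac12h^2+(s-\tfrac12)a(z)-s\left(\tfrac14+q(z)\right)\right]\\
&+(1+hz)^2\left(\tfrac58+w(z)\right)+\tfrac14s-\tfrac58 .
\end{aligned}
$$

On the ring the two projections are absent.

Let $s_0=1-\mathrm i/2$, a root of $P$ with $P'(s_0)=-(1+3\mathrm i)/2$. For $x=0,1,2$, the coefficient of $z^x$ in $Y(s_0,z)$ is $(s_0-\frac12)a_x-s_0q_x+w_x$, plus terms fixed by $h$ and the lower coefficients. Non-negative combinations of $s_0-\frac12$, $-s_0$ and $1$ fill the complex plane. We can therefore choose the coefficients in turn, of orders $h^2$, $h$ and $h^2$, so that

$$
Y(s_0,z)=\frac{h^2}{20}P'(s_0)\left[\cos\frac\pi N-e^{\mathrm ik_1}z\right]+O(h^3).
$$

The remainder consists of the terms in $z^3$ and $z^4$. On the ring $z=e^{-\mathrm ik}$, and the root near $s_0$ has growth rate

$$
\frac{h^2}{20}\left[\cos(k-k_1)-\cos\frac\pi N\right]+O(h^3).
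$$

For small $h$ this is positive for $m=1$ and negative for every other $m$.

In a section, (13) is lower triangular, so the eigenvalues come from its diagonal entries. Up to $O(h^3)$, an interior segment has growth rate $-\frac1{20}h^2\cos(\pi/N)$. The first segment adds $h^2\,\mathrm{Re}[s_0/P'(s_0)]=h^2/10$ to this. The last adds $-h^2\,\mathrm{Re}[(s_0-\frac12)/P'(s_0)]=-h^2/5$. A single segment receives both corrections and is damped. In any longer section only the first entry gives growth, at a rate of at least $h^2/20$.

The roots near $s=-\frac12$ are damped. At $h=0$ the synchronous polynomial of a segment is $\lambda^3+\frac72\lambda^2+\frac{15}4\lambda+\frac58$, which is stable. The perturbation is $O(h)$ uniformly in the length, so the synchronous mode stays damped. Since $\epsilon$ is of order $h$, Result 5 follows. For $N\ge8$, eq. (9) with $n=r=2$ gives $p\ge2$, so the error term in Result 3 cannot be replaced by $o(\epsilon^2)$.

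In summary, short sections constrain mode selection in the linearised ring when both have the same gains. In the reduced model, a section with a growing swimming-like mode makes a whole band of long waves unstable, including $m=0$, at any connection strengths. In the weakly coupled full circuit, a single unstable mode requires either connections spanning nearly half the body or short sections whose growth is at most of second order in the coupling. Both possibilities occur. These bounds do not count stable nonlinear rhythms, or the unstable modes of a long cord with free ends. They do show that, if the reduced model is to account for swimming-like sections, forward swimming on its ring must be selected in the regime of several competing modes considered in [7].

---

[1] S. Grillner and P. Wallén, Brain Res. Rev. **40**, 92 (2002).

[2] J. T. Buchanan, Prog. Neurobiol. **63**, 441 (2001).

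[3] A. H. Cohen, P. J. Holmes and R. H. Rand, J. Math. Biol. **13**, 345 (1982).

[4] N. Kopell and G. B. Ermentrout, Comm. Pure Appl. Math. **39**, 623 (1986); G. B. Ermentrout and N. Kopell, SIAM J. Appl. Math. **54**, 478 (1994).

[5] J. Sieber and T. Kalmár-Nagy, *On the stability of a chain of phase oscillators*, arXiv:1101.4761.

[6] R. Jung, T. Kiemel and A. H. Cohen, J. Neurophysiol. **75**, 1074 (1996).

[7] L. Zhaoping, A. Lewis and S. Scarpetta, Phys. Rev. Lett. **92**, 198106 (2004); arXiv:q-bio/0404012.

[8] B. Ottino-Löffler and S. H. Strogatz, *Comparing the locking threshold for rings and chains of oscillators*, arXiv:1610.00296.

[9] P. Schmidt and F. Spitzer, Math. Scand. **8**, 15 (1960).

[10] Y. de Bruijn and E. O. Hiltunen, *Non-Bloch band theory for finite banded non-Hermitian Toeplitz matrices*, arXiv:2610.13715.

[11] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. (Cambridge University Press, 2013).

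[12] A. G. Babenko, Math. Notes **35**, 181 (1984); see also Ural Math. J. **2**(1), 3 (2016).
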